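# The Exact Worst-Case Effective Sample Size of Uniformly Estimable Pseudo-populations in Causal Meta-Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The FLEXOR method of Guha and Li maximizes the effective sample size (ESS) over pseudo-populations in which study, group and covariates are independent. The estimand then depends on the unknown data distribution. We determine how much ESS can be guaranteed in this family if the estimand must be uniformly consistently estimable. We assume fixed group prevalences, bounded outcomes, and propensity scores bounded away from zero. With $J$ studies and between-study odds ratios at most $R$, the best guarantee is exactly the fraction
$$\kappa_J(R)=\left\{\frac{J\sinh(\log R/2J)}{\sinh(\log R/2)}\right\}^2$$
of the ESS available from balancing groups within studies. A new pseudo-population, obtained from a regularized zero-sum game, attains this fraction. In an explicit example, every outcome-free selection rule that guarantees more has a minimax error bounded away from zero at all sample sizes, even with randomized studies and known propensity scores. For fixed $J$, the worst-case share of FLEXOR's ESS that an estimable rule can retain is therefore of order $R^{-1+1/J}$.

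**KEYWORDS**: Effective sample size; FLEXOR; KKM lemma; Minimax lower bound; Pseudo-population.

## 1 Introduction

Suppose several cancer centers pool their records to compare two disease subtypes. Each center has its own case mix, so the investigators must decide which population the comparison describes. They would like that population to use the records efficiently. They would also like a second team, following the same protocol with a fresh sample, to estimate nearly the same quantity. We show that these aims conflict, and we find the exact worst-case cost of the second.

Choosing a target population for precision is well established in single studies (Crump et al., 2006; Li et al., 2018; Li and Li, 2019). Guha and Li (2024) extended the idea to multiple studies through *pseudo-populations* in which study, group and covariates are independent. They found the best covariate distribution for given study weights, and defined FLEXOR by also optimizing those weights. Their asymptotic theory treats a fixed pseudo-population. The WMAP software carries out the optimization from random starting points, with group prevalences held fixed (Guha et al., 2025a). Guha et al. (2025b) account for estimated study weights in a related problem, where an anchor cohort fixes the target. Similar alternating optimizations for Rényi information measures have been analyzed through the projective metric of Birkhoff (1957) by Tsai et al. (2024) and Burri (2025).

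This work leaves three questions open. *First*, it does not give a sharp ESS guarantee in terms of the heterogeneity of the studies. The classical inequality of Kantorovich (1948) yields the fraction $4R/(1+R)^2$. *Second*, an optimizer can jump when the data distribution changes slightly. One might hope that smoothing or penalizing FLEXOR would remove the jumps at a small cost in ESS. *Third*, one might avoid the issue by letting the estimand depend on the sample, as in Hubbard et al. (2016).

We answer these questions for fixed group prevalences, bounded outcomes, and propensity scores bounded away from zero. We construct stable study weights that guarantee the fraction $\kappa_J(R)$. We then prove that no outcome-free rule with a uniformly estimable target can guarantee more. In particular, no smoothing of FLEXOR can retain a share of its ESS that is independent of $R$. The same constant limits sample-dependent targets that are required to agree across independent replications.

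The lower bounds use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma. Topological arguments of this kind have been used for replicable learning by Dixon et al. (2023) and Chase et al. (2023, 2024). The link between uniform consistency and continuity goes back to Le Cam and Schwartz (1960). To our knowledge, the constant $\kappa_J(R)$, the weights attaining it, and the matching lower bound are new.

Section 2 gives the framework and the new pseudo-population. Section 3 states the estimation bound and the lower bounds. Section 4 gives numerical examples, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Materials that follow.

## 2 Pseudo-populations with a Guaranteed Effective Sample Size

### 2.1 Notation and basic assumptions

We observe $N$ independent copies of $(S,Z,X,Y)$. The study is $S\in\{1,\dots,J\}$, the group is $Z\in\{1,\dots,K\}$, and $J,K\ge2$. The covariate $X\in\mathcal X$ has distribution $f_+$, and $\mathbb E_+$ denotes expectation in the observed population. The potential outcomes $Y^{(z)}$ lie in $[0,1]$ and are independent of $Z$ given $(S,X)$, and $Y=Y^{(Z)}$. The *multiple propensity score* (MPS)
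$$\delta_{sz}(x)=P(S=s,Z=z\mid X=x)$$
is assumed to be bounded away from zero on $\mathcal X$.

Fix positive group prevalences $\theta=(\theta_1,\dots,\theta_K)$ summing to one, and let $\mathcal S_J$ be the closed unit simplex. A pseudo-population is specified by study weights $\gamma\in\mathcal S_J$ and a tilting function $\eta\ge0$ with $0<\mathbb E_+\eta<\infty$:
$$p[s,z,x]=\gamma_s\,\theta_z\,f(x),\qquad f=\eta f_+/\mathbb E_+\eta. \tag{1}$$
The law of the potential outcomes given $(S,X)$ is left unchanged. We write $\lambda^{(z)}$ for the pseudo-population mean of $Y^{(z)}$, and $\tau=\lambda^{(1)}-\lambda^{(2)}$. The balancing weight is $\rho=\gamma_s\theta_z\eta(x)/\{\delta_{sz}(x)\mathbb E_+\eta\}$, and the ESS is $\mathcal Q=N/\mathbb E_+\rho^2$.

**Efficiency.** Define
$$h_s(x)=\Bigl\{\sum_z\theta_z^2/\delta_{sz}(x)\Bigr\}^{-1},\qquad H(x)=\sum_sh_s(x),\qquad \mathcal Q_0=N\,\mathbb E_+H(X).$$
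By Cauchy–Schwarz, $\mathcal Q_0$ is the largest ESS when we ask only that $Z$ have law $\theta$ and be independent of $(S,X)$. It is attained by weights proportional to $\theta_zh_s(x)/\delta_{sz}(x)$. If every study randomizes with probabilities $\theta$, then $h_s(x)=P(S=s\mid X=x)$ and $\mathcal Q_0=N$. We call $\mathcal E=\mathcal Q/\mathcal Q_0$ the *efficiency*.

In family (1),
$$\mathbb E_+\rho^2=\mathbb E_+\Bigl[\eta^2(X)\sum_s\gamma_s^2/h_s(X)\Bigr]\Big/(\mathbb E_+\eta)^2. \tag{2}$$
For given $\gamma$, Cauchy–Schwarz shows that the best tilting function is $\breve\eta_\gamma=(\sum_s\gamma_s^2/h_s)^{-1}$ (Guha and Li, 2024, Theorem 1). Its efficiency is
$$\frac{\mathbb E_+[H(X)\,g(\gamma,X)]}{\mathbb E_+H(X)},\qquad\text{where}\quad g(\gamma,x)=\Bigl\{H(x)\sum_s\frac{\gamma_s^2}{h_s(x)}\Bigr\}^{-1}\le1. \tag{3}$$
FLEXOR uses a maximizer of (3) over $\gamma\in\mathcal S_J$.

**Heterogeneity.** The *between-study odds ratio* of an MPS is
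$$R(\delta)=\sup_{s,t,x,x'}\frac{h_s(x)\,h_t(x')}{h_t(x)\,h_s(x')}.$$
For studies randomized as above, this is the largest ordinary odds ratio of study membership. In general it is at most the largest odds ratio between two study–group cells, because $h_s(x)/h_s(x')$ is a weighted average of the ratios $\delta_{sz}(x)/\delta_{sz}(x')$.

With $\Delta=\log R$, put
$$\kappa_J(R)=\left\{\frac{J\sinh(\Delta/(2J))}{\sinh(\Delta/2)}\right\}^2=\Bigl\{\frac1J\sum_{k=0}^{J-1}\cosh\frac{(2k-J+1)\Delta}{2J}\Bigr\}^{-2},\qquad \kappa_J(1)=1.$$
This quantity decreases in $J$ and in $R$. For fixed $J$ it is asymptotic to $J^2R^{-1+1/J}$ as $R\to\infty$. For fixed $R>1$ it tends to $R\log^2R/(R-1)^2$ as $J\to\infty$.

### 2.2 The equilibrium pseudo-population

The following procedure uses the MPS but not the covariate distribution.

- **Step I.** Compute $d_{st}=\sup_x\log\{h_s(x)/h_t(x)\}$. Form the skew-symmetric matrix $A_{st}=(d_{st}-d_{ts})/2$, and set $\Delta=\max_{s,t}(d_{st}+d_{ts})=\log R(\delta)$.

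- **Step II.** Let $\varphi_\Delta(y)=(2/\Delta)\sinh(\Delta y/2)$, with $\varphi_0(y)=y$. Find $\mu\in\mathcal S_J$ and $c>0$ such that
$$\varphi_\Delta(\mu_s)=c\,\exp\{(A\mu)_s\},\qquad s=1,\dots,J. \tag{4}$$
Take $\gamma^*_s\propto\varphi_\Delta(\mu_s)$ and the tilting function $\breve\eta_{\gamma^*}$.

We call the result the *equilibrium pseudo-population*. If $\varphi_\Delta$ were the identity, (4) would define the logit equilibrium (McKelvey and Palfrey, 1995) of the zero-sum game with payoff matrix $A$. The hyperbolic sine is chosen to give the sharp constant at finite $J$. For $J=2$, the ratio $\gamma_1^*/\gamma_2^*$ is the geometric mean of the extreme values of $h_1/h_2$.

**Theorem 2.1.** *Let $\delta$ be an MPS with $R(\delta)\le R$.*

1. **Existence:** *System (4) has exactly one solution.*
2. **Stability:** *If another MPS satisfies $\sup_{s,z,x}|\log\{\hat\delta_{sz}(x)/\delta_{sz}(x)\}|\le\epsilon$, then its equilibrium weights satisfy*
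$$\max_s|\log(\hat\gamma^*_s/\gamma^*_s)|\le4(1+\log R)\,\epsilon.$$
3. **Efficiency:** *$g(\gamma^*,x)\ge\kappa_J(R)$ for every $x\in\mathcal X$. Hence $\mathcal Q\ge\kappa_J(R)\,\mathcal Q_0$ for every covariate distribution.*

Neither bound depends on the relative sizes of the studies.

## 3 Limits on the Meta-analysis of Group Potential Outcomes

We first show that the equilibrium estimand can be estimated. Let $\hat\delta$ be any estimated MPS, possibly computed from the same sample. Apply Steps I and II to $\hat\delta$. Let $\hat\lambda^{(z)}$ be the resulting weighted mean of the outcomes in group $z$, set to $1/2$ if the group has no weight.

**Theorem 3.1.** *Suppose $R(\delta)\le R$, and let $\epsilon_N=\sup_{s,z,x}|\log\{\hat\delta_{sz}(x)/\delta_{sz}(x)\}|$. For the equilibrium pseudo-population of $\delta$, every covariate distribution, and every outcome law,*
$$|\hat\lambda^{(z)}-\lambda^{(z)}|\le U_N+(4+3\log R)\,\epsilon_N,\qquad\text{where}\quad \mathbb E_+U_N\le\frac{2}{\theta_z\sqrt{\kappa_J(R)\,\mathcal Q_0}}.$$

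For example, a correctly specified multinomial logistic MPS on a bounded set $\mathcal X$, with nonsingular information, gives $\epsilon_N=O_p(N^{-1/2})$. The estimator is then root-$N$ consistent, with the estimation of the study weights accounted for.

**Selection rules.** For a given MPS, a *selection rule* assigns a pair $(\gamma,\eta)$ to each covariate distribution on $\mathcal X$. It does not use the outcome law. Its *guarantee* is the infimum of its efficiency over covariate distributions.

A rule is *estimable* if some estimators $T_N$, which may use the true MPS, satisfy $\sup\mathbb E_+|T_N-\tau|\to0$. The supremum is over covariate distributions and outcome laws. The equilibrium rule is estimable by Theorem 3.1 with $\hat\delta=\delta$, since $H$ is bounded away from zero.

**Staggered recruitment.** Let $R>1$ and $2\le m\le J$. Divide the studies into nonempty blocks $B_1,\dots,B_m$, and take $\mathcal X=\{1,\dots,m\}$. With $q=R^{1/m}$ and $G=\sum_{j=0}^{m-1}q^j$, define
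$$\delta^{(m)}_{sz}(x)=\theta_z\,\frac{q^{(k-x)\bmod m}}{G\,|B_k|},\qquad s\in B_k. \tag{5}$$
One can read $x$ as a calendar period. After period $k$, block $k$ multiplies its recruitment by $R$ relative to the other blocks.

Every study in (5) is randomized, so $\mathcal Q_0=N$. The model is multinomial logistic in the indicators of $x$. For two given blocks, the difference of the exponents takes two values that are $m$ apart, so $R(\delta^{(m)})=q^m=R$.

**Theorem 3.2.** *Suppose the MPS is known to be (5). Write $\kappa=\kappa_m(R)$, and fix any $N\ge1$.*

1. **Population targets:** *Let $\mathcal W$ be the set of covariate distributions giving each $x$ probability at least $\kappa/m^2$. Suppose a selection rule has efficiency at least $\alpha>\kappa$ throughout $\mathcal W$. Then every estimator $T$ satisfies*
$$\sup\mathbb E_+|T-\tau|\ \ge\ \frac{1-\sqrt{\kappa/\alpha}}{m-1},$$
*where the supremum is over $\mathcal W$ and over outcome laws.*

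2. **Sample-dependent targets:** *Suppose a possibly randomized procedure selects $(\hat\gamma,\hat\eta)$, with $\hat\eta>0$, from $(S_i,Z_i,X_i)_{i\le N}$. Let $\hat{\mathcal E}$ and $\tau_1$ be the true efficiency and contrast of the selected pseudo-population. Let $\tau_2$ be the contrast selected in an independent replication. Then, for some positive covariate distribution and some outcome law,*
$$\mathbb E_+|\tau_1-\tau_2|\ \ge\ \frac1m\,\mathbb E_+\max\Bigl\{0,\,1-\sqrt{\kappa/\hat{\mathcal E}}\Bigr\}.$$

*In both parts it suffices to consider binary potential outcomes that are functions of $X$ alone.*

Part 1 makes no continuity assumption and allows the rule to change with $N$. Neither part relies on study effects in the outcomes.

Let $\mathcal E^*(\delta)$ be the supremum of the guarantees of all estimable rules. Our main result identifies it.

**Theorem 3.3.**

1. **A given MPS:** *For every MPS bounded away from zero,*
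$$\mathcal E^*(\delta)=\max_{\gamma\in\mathcal S_J}\ \inf_{x\in\mathcal X}\ g(\gamma,x).$$
2. **The worst MPS:** *For every $J\ge2$ and $R>1$, minimizing over covariate spaces and such scores gives*
$$\min_{\delta:\,R(\delta)\le R}\mathcal E^*(\delta)=\kappa_J(R).$$

Thus an estimable rule cannot improve its guarantee by adapting the study weights to the covariate distribution. FLEXOR does adapt them, and it can gain a great deal by doing so.

**Corollary 3.3.1.** *If $R(\delta)\le R$, then FLEXOR has efficiency at least $\max\{1/J,\ R^{-1/2},\ \kappa_J(R)\}$, and the equilibrium rule satisfies $\mathcal Q/\mathcal Q_{\mathrm{FLEXOR}}\ge\kappa_J(R)$. Under (5), every estimable rule satisfies*
$$\inf_{f_+}\ \mathcal Q/\mathcal Q_{\mathrm{FLEXOR}}\ \le\ m\,\kappa_m(R).$$

**Remark.** (i) Taking $m=J$ shows that the worst-case share of FLEXOR's ESS available to an estimable rule lies between $\kappa_J(R)$ and $J\kappa_J(R)$. It has order $R^{-1+1/J}$ for fixed $J$. (ii) If $J\ge\log R\ge2$, taking $m=\lceil\log R\rceil$ places this share between constant multiples of $\log^2R/R$ and $\log^3R/R$. (iii) These results do not contradict the limit theorem of Guha and Li (2024), in which the pseudo-population is fixed.

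## 4 Numerical Illustration

Table 1 evaluates the exact guarantee. For comparison, the simple choice $\gamma_s\propto h_s(x_0)$ at a fixed covariate value $x_0$ guarantees $4R/(1+R)^2$, by Kantorovich's inequality.

| $R$ | Kantorovich bound | $J=2$ | $J=3$ | $J=7$ | $J\to\infty$ |
|---|---|---|---|---|---|
| $10$ | 33.1 | 73.0 | 68.7 | 66.0 | 65.5 |
| $10^2$ | 3.92 | 33.1 | 26.2 | 22.4 | 21.6 |
| $10^4$ | 0.040 | 3.92 | 1.76 | 0.978 | 0.848 |

*Table 1: Guaranteed efficiency in percent. The last four columns show $100\,\kappa_J(R)$.*

For a small example, take three randomized studies and three periods. Let the studies recruit in the ratios
$$1:10:100,\qquad100:1:10,\qquad10:100:1$$
in the respective periods. This is (5) with $R=1000$, and $\kappa_3(R)=9/123.21$, or about 7.3%. No estimable rule guarantees a larger percentage of $N$ over all period frequencies.

FLEXOR always retains at least one third of $N$. By Theorem 3.2, every estimator of its risk difference therefore has worst-case mean absolute error above 0.26, however large the sample. Any compromise rule that guarantees 15% still has worst-case error above 0.15.

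## 5 Conclusion

The loss $\kappa_J(R)$ arises from imposing two requirements together. Without independence of study and covariates, weights that depend only on the MPS attain $\mathcal Q_0$. Without estimability, FLEXOR retains at least the fraction $\max\{1/J,R^{-1/2}\}$. With both, the best guarantee is exactly $\kappa_J(R)$.

The lower bounds are worst-case statements. They do not exclude consistent estimation at a particular distribution where FLEXOR has a well-separated optimum. Nor do they exclude valid inference for a sample-dependent target whose replicability is not required. The equilibrium weights require a specified covariate set, and they may be conservative when that set contains rare, extreme values. We have bounded their estimation error but have not derived a limit distribution. Optimizing the group prevalences together with the study weights remains open.

## Supplementary Materials

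We use the following form of the lemma of Knaster et al. (1929).

**KKM lemma.** *Let $C_1,\dots,C_n$ be closed subsets of $\mathcal S_n$. If every $\beta\in\mathcal S_n$ belongs to some $C_j$ with $\beta_j>0$, then $\bigcap_jC_j\ne\emptyset$.*

### S1 Proof of Theorem 2.1

Let $\Delta=\log R(\delta)$. By monotonicity in $R$, we may assume $R=R(\delta)$. Fix $x\in\mathcal X$, and put
$$v_s=\log h_s(x),\qquad b_{st}=v_s-v_t-A_{st}.$$
The matrix $b$ is skew-symmetric, and $b_{st}\le d_{st}-A_{st}=(d_{st}+d_{ts})/2$. Hence
$$|b_{st}|\le\Delta/2. \tag{S1}$$

**Existence.** The function $\varphi_\Delta$ is an increasing homeomorphism of $[0,\infty)$. For each $\mu\in\mathcal S_J$, there is therefore a unique $c>0$ for which the numbers $\varphi_\Delta^{-1}(c\exp\{(A\mu)_s\})$ sum to one. These numbers define a continuous map of $\mathcal S_J$ into itself. Brouwer's theorem gives a fixed point, which solves (4). Every solution has positive coordinates.

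**Uniqueness and stability.** Let $\mu$ and $\hat\mu$ be any solutions for $\delta$ and $\hat\delta$, and put $D=\hat\mu-\mu$. Since $|\log(\hat h_s/h_s)|\le\epsilon$, we have $|\hat d_{st}-d_{st}|\le2\epsilon$. Thus
$$|\hat A_{st}-A_{st}|\le2\epsilon,\qquad|\hat\Delta-\Delta|\le4\epsilon.$$
Take logarithms in (4), subtract, and use $\sum_sD_s=0$ and $D'AD=0$. This gives
$$\sum_sD_s\{\log\varphi_{\hat\Delta}(\hat\mu_s)-\log\varphi_\Delta(\mu_s)\}=D'(\hat A-A)\hat\mu\le2\epsilon\|D\|_1.$$

Write $\log\varphi_\Delta(y)=\log y+L(\Delta y/2)$, where $L(t)=\log(\sinh t/t)$ and $L(0)=0$. We have $L'(t)=\coth t-1/t\in[0,1]$. Replacing $\hat\Delta$ by $\Delta$ on the left therefore changes the sum by at most $2\epsilon\|D\|_1$. After this replacement, the terms involving $L$ contribute a nonnegative amount, because $L$ is increasing. Pinsker's inequality, applied in both directions, now gives
$$\|D\|_1^2\le\sum_sD_s\log(\hat\mu_s/\mu_s)\le4\epsilon\|D\|_1.$$
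So $\|D\|_1\le4\epsilon$. Taking $\epsilon=0$ proves uniqueness.

By (4), $\gamma^*_s\propto\exp\{(A\mu)_s\}$. Moreover,
$$(\hat A\hat\mu-A\mu)_s=((\hat A-A)\hat\mu)_s-(bD)_s-v'D.$$
Using (S1), we obtain a constant $c_0$ such that
$$\log(\hat\gamma^*_s/\gamma^*_s)=c_0+r_s,\qquad|r_s|\le2(1+\Delta)\epsilon. \tag{S2}$$
Both weight vectors sum to one, so $|c_0|\le\max_s|r_s|$. Part 2 follows.

**Efficiency.** Put $a=b\mu$, so that $a_s=v_s-v'\mu-(A\mu)_s$. Then $h_s(x)\propto\gamma^*_se^{a_s}$ as a function of $s$, and
$$\frac1{g(\gamma^*,x)}=\Bigl(\sum_s\gamma^*_se^{a_s}\Bigr)\Bigl(\sum_s\gamma^*_se^{-a_s}\Bigr). \tag{S3}$$
If $\Delta=0$, then $a=0$ and we are done. Otherwise let $c_s=\sinh(\Delta\mu_s/2)$. We claim that
$$\sum_sc_se^{a_s}\le\sinh(\Delta/2). \tag{S4}$$
The argument combines a weighted form of the tournament score condition of Landau (1953) with the summation by parts used in weighted majorization (Fuchs, 1947).

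Relabel the studies so that $k_s=c_se^{a_s}/\mu_s$ is nonincreasing. Put $M_j=\sum_{s\le j}\mu_s$ and $M_0=0$. By skew-symmetry and (S1),
$$\sum_{s\le j}\mu_sa_s=\sum_{s\le j<t}\mu_s\mu_tb_{st}\le\frac\Delta2M_j(1-M_j),$$
with equality at $j=J$. Define $u_s=\frac\Delta2(1-M_{s-1}-M_s)$. Telescoping gives $\sum_{s\le j}\mu_su_s=\frac\Delta2M_j(1-M_j)$. The partial sums $P_j=\sum_{s\le j}\mu_s(a_s-u_s)$ therefore satisfy $P_j\le0$ and $P_J=0$.

Since $e^a-e^u\le e^a(a-u)$,
$$\sum_sc_s(e^{a_s}-e^{u_s})\le\sum_sk_s\mu_s(a_s-u_s)=\sum_{j<J}(k_j-k_{j+1})P_j\le0.$$
Finally,
$$2\sum_sc_se^{u_s}=\sum_s\bigl\{e^{\Delta(1/2-M_{s-1})}-e^{\Delta(1/2-M_s)}\bigr\}=2\sinh(\Delta/2).$$
This proves (S4).

The proof of (S4) used only skew-symmetry and (S1), so it also holds with $-a$ in place of $a$. We have $\gamma^*_s=c_s/\sum_tc_t$, and convexity gives $\sum_tc_t\ge J\sinh(\Delta/(2J))$. Each factor in (S3) is thus at most $\kappa_J(R)^{-1/2}$. The ESS bound follows from (3). ∎

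### S2 Proof of Theorem 3.1

First consider any pseudo-population with its true weights. Let $V_i=\rho_i\,\mathcal I(Z_i=z)/\theta_z$, let $\bar V$ be the sample mean of the $V_i$, and let $\tilde\lambda$ be the corresponding weighted mean of the outcomes. By the definition of $\rho$ and unconfoundedness,
$$\mathbb E_+V_i=1,\qquad\mathbb E_+V_iY_i=\lambda^{(z)},\qquad\mathbb E_+V_i^2\le N/(\theta_z^2\mathcal Q).$$
The identity
$$\tilde\lambda-\lambda^{(z)}=\frac1N\sum_iV_i(Y_i-\lambda^{(z)})+(1-\bar V)(\tilde\lambda-\lambda^{(z)})$$
holds even if $\bar V=0$. Since $Y_i$, $\tilde\lambda$ and $\lambda^{(z)}$ lie in $[0,1]$, each of the two terms on the right has mean absolute value at most $(\mathbb E_+V_1^2/N)^{1/2}$. Therefore
$$\mathbb E_+|\tilde\lambda-\lambda^{(z)}|\le2/(\theta_z\sqrt{\mathcal Q}). \tag{S5}$$
For the equilibrium pseudo-population, take $U_N=|\tilde\lambda-\lambda^{(z)}|$ and apply Theorem 2.1.

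Now compare the estimated and true unnormalized weights $\gamma^*_s\theta_z\breve\eta_{\gamma^*}(x)/\delta_{sz}(x)$. By (S2), their ratio for participant $i$ is a common constant times $e^{\ell_i}$, where
$$|\ell_i|\le3\max_s|r_s|+2\epsilon_N\le(8+6\log R)\epsilon_N.$$
If group $z$ is empty, the two estimators agree. Otherwise consider the mean of the outcomes under weights $V_ie^{t\ell_i}$, for $0\le t\le1$. Its derivative in $t$ is the weighted covariance of $Y_i$ and $\ell_i$, which is at most $\frac12\max_i|\ell_i|$ in absolute value. Hence $|\hat\lambda^{(z)}-\tilde\lambda|\le(4+3\log R)\epsilon_N$. ∎

### S3 Proof of Theorem 3.2

Write $w_x>0$ and $f_x$ for the observed and pseudo-population probabilities of $x$. We first show that every pseudo-population with efficiency $\mathcal E$ satisfies
$$f_x\le\sqrt{w_x/\mathcal E}\ \text{ for all }x,\qquad\quad\min_xf_x\le\frac1m\sqrt{\kappa/\mathcal E}. \tag{S6}$$

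Let $\bar\gamma_k=\sum_{s\in B_k}\gamma_s$, with indices taken modulo $m$. Define a norm on $\mathbb R^m$ by $\|y\|^2=G\sum_{j=0}^{m-1}q^{-j}y_j^2$, and put $n_x=\|(\bar\gamma_x,\dots,\bar\gamma_{x+m-1})\|$. Cauchy–Schwarz, within and then across blocks, gives $\sum_s\gamma_s^2/h_s(x)\ge n_x^2\ge1$. By (2) and another application of Cauchy–Schwarz,
$$\frac1{\mathcal E}\ge\sum_x\frac{f_x^2n_x^2}{w_x}\ge\Bigl(\sum_xf_xn_x\Bigr)^2.$$
The first of these inequalities proves the first part of (S6). The $m$ cyclic shifts of $\bar\gamma$ sum to $(1,\dots,1)$, so the triangle inequality gives
$$\sum_xn_x\ge\|(1,\dots,1)\|=\frac{\sinh\{(\log R)/2\}}{\sinh\{(\log R)/(2m)\}}=\frac m{\sqrt\kappa}.$$
Thus $\mathcal E^{-1/2}\ge(\min_xf_x)\,m/\sqrt\kappa$, which is the second part.

**Part 1.** Let $f(w)$ be the covariate distribution selected at $w$. Put
$$\ell=\sqrt{\kappa/\alpha}\,/m,\qquad u=(1-\ell)/(m-1),$$
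so that $\ell<1/m<u$. At each $w\in\mathcal W$, (S6) shows that some coordinate of $f(w)$ is at most $\ell$. Some other coordinate $x$ therefore has $f_x(w)\ge u$. That coordinate has $w_x>\kappa/m^2$, since otherwise (S6) would give $f_x(w)\le\ell$.

The set $\mathcal W$ is a simplex whose barycentric coordinates are proportional to $w_x-\kappa/m^2$. The KKM lemma thus applies to the closures of the sets $\{w\in\mathcal W:f_x(w)\ge u\}$. Let $w^*$ be a point in all of them, and choose $x$ with $f_x(w^*)\le\ell$. There are then points $w^{(n)}\to w^*$ in $\mathcal W$ with $f_x(w^{(n)})\ge u$.

Take $Y^{(1)}=\mathcal I(X=x)$ and $Y^{(z)}=1-Y^{(1)}$ for $z\ge2$, so that $\tau=2f_x-1$. Let $t_n$ be the total variation distance between the laws of the sample at $w^*$ and at $w^{(n)}$. Then $t_n\le N\|w^{(n)}-w^*\|_1\to0$. Integrating the triangle inequality against the minimum of the two laws shows that the two risks of any estimator sum to at least $2(u-\ell)(1-t_n)$. The supremum of the risk is therefore at least
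$$u-\ell=\frac{1-\sqrt{\kappa/\alpha}}{m-1}.$$

**Part 2.** The selected covariate distribution is $\hat f_x=\hat\eta_xw_x/\sum_y\hat\eta_yw_y$. Let $\bar f(w)$ be its expectation when sampling at $w$. The sample space is finite and $\hat\eta>0$, so $\bar f$ is continuous on all of $\mathcal S_m$; for a randomized procedure, use bounded convergence. Also, $\bar f_x(w)=0$ whenever $w_x=0$.

Apply the KKM lemma to the sets $\{w:\bar f_x(w)\ge1/m\}$. It gives a point $w^*$ at which $\bar f$ is uniform, and this point must be positive. At $w^*$, put $v_x=\hat f_x-1/m$. Then $\mathbb E_+v=0$, and (S6) gives
$$\|v\|_\infty\ge\frac1m\max\Bigl\{0,\,1-\sqrt{\kappa/\hat{\mathcal E}}\Bigr\}.$$

For any fixed $v$, the average of $|\xi'v|$ over $\xi\in\{-1,1\}^m$ is at least $\|v\|_\infty$. To see this, condition on the sign attached to the largest coordinate and apply Jensen's inequality. Hence some fixed $\xi$ satisfies $\mathbb E_+|\xi'v|\ge\mathbb E_+\|v\|_\infty$.

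Take $Y^{(1)}=(1+\xi_X)/2$ and $Y^{(z)}=1-Y^{(1)}$ for $z\ge2$. This choice does not affect the selection, and $\tau_1=\xi'\hat f$. By independence and Jensen's inequality,
$$\mathbb E_+|\tau_1-\tau_2|\ge\mathbb E_+|\tau_1-\mathbb E_+\tau_2|=\mathbb E_+|\xi'v|.\qquad∎$$

### S4 Proof of Theorem 3.3

**Part 1.** The function $\inf_xg(\gamma,x)$ is upper semicontinuous in $\gamma$, so it has a maximizer. Its maximum is positive by Theorem 2.1. Use this maximizer, with its best tilting function, at every covariate distribution. By (3), this rule guarantees the stated value. Its unnormalized weights depend only on the MPS, so it is estimable by (S5).

Conversely, let an estimable rule have guarantee $\alpha$. Fix distinct $x_1,\dots,x_n\in\mathcal X$, and consider covariate distributions $w$ on these points. Let $f_j(w)$ be the selected probability of $x_j$.

For $Y^{(1)}=\mathcal I(X=x_j)$ and $Y^{(z)}=1-Y^{(1)}$, $z\ge2$, we have $\tau=2f_j(w)-1$. Truncate the estimators $T_N$ to $[-1,1]$. Their expectations are polynomials in $w$ that converge uniformly to $\tau$. Hence each $f_j$ is continuous.

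For positive $w$, formula (2) reads
$$\mathbb E_+\rho^2=\sum_s\gamma_s^2c_s(w),\qquad c_s(w)=\sum_j\frac{f_j(w)^2}{w_jh_s(x_j)}.$$
With $f$ held fixed, this is minimized by $\tilde\gamma_s(w)\propto1/c_s(w)$, which is continuous in $w$. Replace the rule's study weights by $\tilde\gamma$, and then its tilting function by $\breve\eta_{\tilde\gamma}$. Neither step lowers the efficiency, so (3) gives
$$\alpha\le\sum_j\nu_j\,g(\tilde\gamma(w),x_j),\qquad\nu_j=\frac{w_jH(x_j)}{\sum_kw_kH(x_k)}.$$

Fix $0<t<1$. For $\beta\in\mathcal S_n$, let $w(\beta)$ be the positive distribution for which $\nu_j=(1-t)\beta_j+t/n$. It depends continuously on $\beta$. Since $0\le g\le1$,
$$\alpha\le t+\max_{j:\,\beta_j>0}g\bigl(\tilde\gamma(w(\beta)),x_j\bigr).$$
Apply the KKM lemma to the closed sets $\{\beta:g(\tilde\gamma(w(\beta)),x_j)\ge\alpha-t\}$. It yields a single $\gamma$ with $g(\gamma,x_j)\ge\alpha-t$ for all $j$.

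The compact sets $\{\gamma:g(\gamma,x)\ge\alpha-t\}$, indexed by $x\in\mathcal X$ and $t\in(0,1)$, therefore have the finite intersection property. A common point satisfies $\inf_xg(\gamma,x)\ge\alpha$.

**Part 2.** Part 1 and Theorem 2.1 give $\mathcal E^*(\delta)\ge\kappa_J(R)$ whenever $R(\delta)\le R$. Under (5) with $m=J$, Theorem 3.2 shows that no rule with a larger guarantee is estimable. ∎

### S5 Proof of Corollary 3.3.1

Putting all the weight on study $s$ gives efficiency $\mathbb E_+h_s/\mathbb E_+H$. These $J$ numbers sum to one, so FLEXOR has efficiency at least $1/J$.

Next let $p_x=(h_s(x)/H(x))_{s\le J}$. We have $1/g(p_{x'},x)\le\max_sp_{x'}(s)/p_x(s)$, and so
$$g(p_{x'},x)\,g(p_x,x')\ge1/R.$$
Draw $X$ and $X'$ independently from the distribution proportional to $Hf_+$. By symmetry and the arithmetic–geometric mean inequality, $g(p_{X'},X)$ has mean at least $R^{-1/2}$. By (3), some choice $\gamma=p_{x'}$ has at least this efficiency.

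Both lower bounds involving $\kappa_J(R)$ follow from Theorem 2.1, because the equilibrium rule satisfies $\kappa_J(R)\mathcal Q_0\le\mathcal Q\le\mathcal Q_{\mathrm{FLEXOR}}\le\mathcal Q_0$.

Under (5), uniform weights on block $B_k$ give efficiency $P(S\in B_k)$. FLEXOR therefore has efficiency at least $1/m$ at every covariate distribution. Every estimable rule has guarantee at most $\kappa_m(R)$ by Theorem 3.2, and the last claim follows. ∎
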